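# Exact Minimax Risk for Learning from Samples and Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Jourdan, Yüce and Flammarion (2025) showed that deterministic preferences between pairs of samples accelerate parametric estimation from the rate $1/\sqrt n$ to $1/n$. For a $d$-dimensional Gaussian mean and large $n$, their bounds are $\tilde O(d^{3/2}/n)$ and $\Omega(d/n)$. We determine the minimax risk of this problem up to a factor $1+o(1)$ as $d\to\infty$, uniformly over the sample size and the noise level of the preferences. The risk is the root of one scalar equation, and a posterior mean attains it. Their constrained maximum likelihood estimator loses a factor of about $2.26$ in the accelerated regime. For general $k$-parameter families, we remove the logarithm from their upper bound. For affine preferences, we raise their lower bound by a factor $\sqrt k$, which closes the dimension gap.

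## 1 Introduction

Preference labels are a common complement to samples in the training of generative models, and one would like to know what they are worth. Jourdan, Yüce and Flammarion (2025), henceforth JYF, isolate this question in a parametric model. A learner sees $n$ pairs drawn from $p_{\theta^\star}$ and is told which member of each pair has the higher reward under $\theta^\star$. Their main theorem shows that every parameter consistent with the labels lies within $\tilde O(1/n)$ of $\theta^\star$.

Their analysis leaves three questions. The upper and lower bounds differ polynomially in the dimension. It is unknown whether the constrained maximum likelihood estimator (MLE) can be improved. Finally, stochastic and deterministic preferences are treated separately, so the transition between the two rates is not described.

We answer all three for Gaussian distributions. As an illustration, take $\mathcal N(\theta^\star,I_d)$ with deterministic log-likelihood preferences. In high dimension, the optimal error $\rho$ solves
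$$
\Big(\frac{\rho}{\rho_{\rm samp}}\Big)^2+\frac{\rho}{\rho_{\rm pref}}=1,
\qquad \rho_{\rm samp}=\sqrt{\frac d{2n}},\qquad \rho_{\rm pref}\approx0.981\,\frac{d^{3/2}}{n}.
$$
The two terms are the shares of the $d$ degrees of freedom resolved by the samples and by the preferences. They are comparable when $n\asymp d^2$.

### 1.1 Contributions

- First, we find the asymptotically exact minimax risk for Gaussian distributions, at every sample size and every Bradley–Terry temperature, including deterministic feedback (Theorem 3.2).
- Second, we compute the error of the constrained MLE for $n\gg d^2$ and show that it is suboptimal (Theorem 3.3).
- Third, we prove a general upper bound of order $(k+\log(1/\delta))/n$ under fewer assumptions than JYF (Theorem 4.2). For affine preferences we prove a lower bound of order $k/n$ (Theorem 5.2). Both hold for any norm.

### 1.2 Related Work

**Learning from samples and feedback.** The closest work is JYF. Jourdan and Flammarion (2026) treat pointwise quality labels through VC bounds. Their upper and lower bounds also match only up to logarithmic and dimension-dependent factors. Bayes estimators are known to be efficient in several non-regular models where the MLE is not (Hirano and Porter, 2003). Our estimator is that of Pitman (1939).

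**High-dimensional binary regression.** Opper and Haussler (1991) derived the Bayes error of the perceptron by the replica method, and the constant $\kappa_0$ below appears in their large-sample limit. Barbier et al. (2019) proved replica formulas for generalized linear models with $n$ proportional to $d$. Our equation has the form of their fixed-point equation, but in their regime the preferences of our model have no first-order effect. Hsu and Mazumdar (2024) and Chen and Mazumdar (2026) study how the rate of logistic regression depends on the temperature, without sharp constants. Long (1995) proved an $\Omega(d/n)$ lower bound for halfspaces under the uniform distribution.

**Random polytopes.** Cells cut out by random hyperplanes arise in quantization (Powell and Whitehouse, 2016; Baccelli and O'Reilly, 2019). By polarity, Theorem 4.2 is a close relative of the inclusion theorem for random convex hulls of Hayakawa et al. (2023). We prove it with the block argument of Bousquet et al. (2020), and claim only its application to preferences as new.

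## 2 Problem Statement

**Parameter estimation.** Let $\Theta\subseteq\mathbb R^k$ carry a norm $\|\cdot\|$. We observe $n$ independent triples $(X_i,Y_i,Z_i)$, where $(X_i,Y_i)\sim p_{\theta^\star}^{\otimes2}$ and $Z_i$ is a preference.

**Preference feedback.** Let $\ell_\theta(x,y)$ be a preference function and $\sigma(x)=(1+e^{-x})^{-1}$. At inverse temperature $\beta\in(0,\infty)$,
$$\mathbb P(Z_i=z\mid X_i,Y_i)=\sigma\big(\beta z\,\ell_{\theta^\star}(X_i,Y_i)\big),\qquad z=\pm1 .$$
At $\beta=\infty$, the feedback is deterministic: $Z_i=\operatorname{sign}\ell_{\theta^\star}(X_i,Y_i)$. The theory of JYF concerns $\beta\in\{1,\infty\}$.

**Estimators.** Let $\hat\theta^{\rm SO}_n$ be the sample-only MLE. For $\beta=\infty$, the feasible set is
$$\mathcal C_n=\{\theta\in\Theta: Z_i\ell_\theta(X_i,Y_i)\ge0\text{ for all }i\le n\}.$$
The constrained MLE $\hat\theta_n^{\rm DP}$ of JYF maximizes the likelihood of the samples over $\mathcal C_n$.

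**Gaussian model.** Here $\Theta=\mathbb R^d$, $p_\theta=\mathcal N(\theta,I_d)$, and
$$\ell_\theta(x,y)=\log\frac{p_\theta(x)}{p_\theta(y)}=\Big\langle x-y,\ \theta-\frac{x+y}2\Big\rangle .$$
Errors are measured in the Euclidean norm $|\cdot|$. Any known covariance, with the norm used by JYF, reduces to this case by whitening.

**Notation.** The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

## 3 Beyond the Constrained MLE

This section concerns the Gaussian model.

**Posterior mean.** Let $\hat\theta_n^{\rm PM}$ be the mean of the density proportional to
$$
\theta\mapsto e^{-n|\theta-\hat\theta_n^{\rm SO}|^2}\prod_{i\le n}\sigma\big(\beta Z_i\ell_\theta(X_i,Y_i)\big).
$$
For $\beta=\infty$, the product is replaced by the indicator of $\mathcal C_n$. In that case $\hat\theta^{\rm DP}_n$ is the mode of the same density.

**The rate.** Let $N$ be standard normal and let $\zeta$ be an independent logistic variable with c.d.f. $\sigma$. For $w\ge0$, let $\Phi_w$ be the c.d.f. of $N+w\zeta$, and set
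$$
\kappa(w)=\int_{\mathbb R}\frac{\Phi_w'(t)^2}{\Phi_w(t)(1-\Phi_w(t))}\,dt,\qquad \kappa_0=\kappa(0)\approx1.8064 .
$$

**Lemma 3.1.** *The function $\kappa$ is continuous and nonincreasing, and $w\kappa(w)\to1$ as $w\to\infty$. In particular, $\kappa(w)\asymp1/(1+w)$.*

Hence there is a unique $\rho=\rho(n,d,\beta)>0$ such that
$$
\boxed{\ \frac{2n\rho^2}{d}+\frac{n\rho}{\sqrt\pi\,d^{3/2}}\ \kappa\Big(\frac1{\sqrt2\,\beta\rho}\Big)=1 .\ }\tag{1}
$$
Our main result identifies $\rho$ with the minimax risk.

**Theorem 3.2.** *There is a sequence $\eta_d\to0$ such that the following holds for all sufficiently large $d$, all $n\ge1$ and all $\beta\in(0,\infty]$.*

1. *For every $\theta^\star$, $\ \mathbb E|\hat\theta_n^{\rm PM}-\theta^\star|^2\le(1+\eta_d)\rho^2$.*
2. *For every estimator $\hat\theta$, $\ \sup_{\theta^\star}\mathbb P\big(|\hat\theta-\theta^\star|\ge(1-\eta_d)\rho\big)\ge1-\eta_d$.*

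*Consequently, $\inf_{\hat\theta}\sup_{\theta^\star}\mathbb E|\hat\theta-\theta^\star|=(1+o(1))\rho$ as $d\to\infty$, uniformly in $(n,\beta)$.*

### 3.1 Deterministic Preferences

For $\beta=\infty$, Equation (1) is quadratic and gives
$$
\rho=\sqrt{\frac d{2n}}\,\big(\sqrt{1+u^2}-u\big),\qquad u=\frac{\kappa_0}{2\sqrt{2\pi}}\,\frac{\sqrt n}{d}.
$$
If $n\ll d^2$, no estimator improves on the sample mean to first order. If $n\gg d^2$, the risk is asymptotic to $(\sqrt\pi/\kappa_0)\,d^{3/2}/n$. The constrained MLE does not reach this value.

**Theorem 3.3.** *Let $\beta=\infty$, $d\to\infty$ and $n/d^2\to\infty$. For every $\theta^\star$,*
$$\mathbb E|\hat\theta_n^{\rm DP}-\theta^\star|=\Big(\frac\pi{\sqrt2}+o(1)\Big)\frac{d^{3/2}}n .$$
*The ratio of this error to the minimax risk tends to $\kappa_0\sqrt{\pi/2}\approx2.264$.*

### 3.2 Stochastic Preferences

Lemma 3.1 and (1) give
$$
\rho\asymp\min\Big\{\sqrt{\frac dn},\ \frac{d^{3/2}}n+\frac{d^{3/4}}{\sqrt{\beta n}}\Big\}.
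$$
They also show that preferences reduce the risk by a non-vanishing fraction exactly when both $n\gtrsim d^2$ and $\beta\gtrsim\sqrt d$. At $\beta=1$, the sample mean is therefore asymptotically minimax for every $n$. This agrees with the small gains that JYF observe numerically.

### 3.3 Structure of the Proof

A smooth density $e^{-V}$ on $\mathbb R^d$ with Gaussian tails and mean $\bar x$ satisfies $\mathbb E\langle x-\bar x,\nabla V(x)\rangle=d$. For the posterior, the samples contribute $2n$ times the total posterior variance to the left-hand side. Each label contributes a functional of a one-dimensional marginal of the posterior formed without that label. If these marginals are Gaussian with a deterministic variance, the identity becomes (1).

Most of the work is to justify this uniformly in $n$ and $\beta$. We show that a weak additional Gaussian observation barely changes the Bayes risk. We then show that the information it carries is concentrated. Together these facts force the estimation error to concentrate, and the Gaussian marginals follow.

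## 4 Upper Bound for General Families

Now let $\beta=\infty$ and consider a general model. Write $\ell=\ell_{\theta^\star}(X,Y)$ and $g=\nabla_\theta\ell_\theta(X,Y)|_{\theta=\theta^\star}$. We keep Assumption 4.4 of JYF.

**Assumption 4.1** (Linearization validity). For all $\theta\in\Theta$, the inequality $\ell^2+\ell\langle\theta-\theta^\star,g\rangle<0$ implies $\ell\cdot\ell_\theta(X,Y)<0$.

Define
$$F(\varepsilon)=\inf_{\|h\|=\varepsilon}\mathbb P\big(\ell^2+\ell\langle h,g\rangle<0\big).$$

**Theorem 4.2.** *Under Assumption 4.1, for all $n\ge 1$ and $\varepsilon>0$,*
$$\mathbb P\Big(\sup_{\theta\in\mathcal C_n}\|\theta-\theta^\star\|>2\varepsilon\Big)\le20^k\,e^{-nF(\varepsilon)/4}.$$
*In particular, suppose that $F(\varepsilon)\ge\varepsilon/A$ for $\varepsilon\le\varepsilon_0$ and that $n\ge4A(3k+\log(1/\delta))/\varepsilon_0$. Then, with probability at least $1-\delta$,*
$$\sup_{\theta\in\mathcal C_n}\|\theta-\theta^\star\|\le\frac{8A\,(3k+\log(1/\delta))}n .$$

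For $k>1$, Theorem 4.8 of JYF involves a covering number of $\Theta$, which costs a factor $\log n$. Theorem 4.2 removes this factor. It needs neither a bounded $\Theta$ nor their smoothness assumption on the inverse c.d.f.

**Positive example.** In the Gaussian model, JYF compute $F(\varepsilon)=\frac12\mathbb E\operatorname{erf}(\varepsilon|\langle U,e_1\rangle|)$, with $U$ uniform on the sphere. Hence
$$c\min\{\varepsilon/\sqrt d,\,1\}\le F(\varepsilon)\le\varepsilon/\sqrt{\pi d}.\tag{2}$$
Once $n\ge C(d+\log(1/\delta))$, all of $\mathcal C_n$ lies within $C\sqrt d\,(d+\log(1/\delta))/n$ of $\theta^\star$ with probability at least $1-\delta$.

## 5 Lower Bound for Affine Preferences

We keep $\beta=\infty$. In an exponential family, log-likelihood preferences are affine in the natural parameter. We use this structure in place of the Hellinger condition of JYF.

**Assumption 5.1** (Affine preferences). The map $\theta\mapsto\ell_\theta(x,y)$ is affine. There are $\theta_0$ and $r,K,\alpha>0$ such that, for all $\|h\|\le r$, we have $\theta_0+h\in\Theta$,
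$$
\mathrm{KL}\big(p_{\theta_0+h}^{\otimes2},p_{\theta_0}^{\otimes2}\big)\le K\|h\|^2,
\qquad
\mathbb P_{\theta_0}\big(\operatorname{sign}\ell_{\theta_0+h}\ne\operatorname{sign}\ell_{\theta_0}\big)\le\|h\|/\alpha .
$$

**Theorem 5.2.** *Under Assumption 5.1,*
$$\inf_{\hat\theta}\sup_{\theta^\star\in\Theta}\mathbb E\|\hat\theta-\theta^\star\|\ge\frac1{20}\min\Big\{\frac{\alpha k}{24n},\ \sqrt{\frac k{12Kn}},\ \frac r2\Big\}.$$

The corresponding first term in Theorem 5.3 of JYF is of order $\alpha\sqrt k/n$. When $A\asymp\alpha$ uniformly over $\Theta$, Theorems 4.2 and 5.2 match for large $n$ up to universal constants.

**Positive example.** By (2), the Gaussian model satisfies Assumption 5.1 with $K=1$, $\alpha=\sqrt{\pi d}$ and any $r$. The lower bound $c\min\{d^{3/2}/n,\sqrt{d/n}\}$ therefore holds for all $n$ and $d$.

## 6 Perspectives

For Gaussian distributions, one equation describes how samples, preferences and preference noise determine the optimal error. The exact constant is proved only as $d\to\infty$, and our argument gives no rate for $\eta_d$. For other families we obtain the order of the risk but not its constant. The exact error of the constrained MLE at $n\asymp d^2$ also remains to be found.

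## References

- Baccelli, F. and O'Reilly, E. (2019). The stochastic geometry of unconstrained one-bit data compression. arXiv:1810.06095.
- Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*.
- Barron, A. (1985). *Logically Smooth Density Estimation*. PhD thesis, Stanford.
- Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*
- Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
- Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.
- Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*
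- Duchi, J. and Wainwright, M. (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.
- Gärtner, B. and Welzl, E. (2001). A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. arXiv:2101.04250.
- Hirano, K. and Porter, J. (2003). Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica*.
- Hsu, D. and Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*.
- Jourdan, M. and Flammarion, N. (2026). Learning distributions from samples and qualities. arXiv:2610.17956.
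- Jourdan, M., Yüce, G. and Flammarion, N. (2025). Learning parametric distributions from samples and preferences. *ICML*. arXiv:2505.23557.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.*
- Long, P. (1995). On the sample complexity of PAC learning half-spaces against the uniform distribution. *IEEE Trans. Neural Netw.*
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*
- Opper, M. and Haussler, D. (1991). Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.*
- Payaró, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inf. Theory*.
- Pitman, E. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*.
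- Powell, A. and Whitehouse, J. T. (2016). Error bounds for consistent reconstruction: random polytopes and coverage processes. arXiv:1405.7094.

## A Outline

Appendix B proves the results of Section 3. Appendices C and D prove Theorems 4.2 and 5.2, independently of Appendix B. Besides textbook inequalities, we use the following results.

- **Log-concavity.** Marginals and convolutions of log-concave laws are log-concave. A centered log-concave real variable $a$ with standard deviation $s$ satisfies $\mathbb Ee^{c|a|/s}\le C$. If log-concave laws on $\mathbb R$ converge weakly to a law with a positive continuous density, their densities converge pointwise.
- **Brascamp–Lieb.** A density $e^{-V}$ with $\nabla^2V\succeq\tau I$ has covariance $\preceq I/\tau$.
- **Le Cam–Birgé** (Le Cam, 1973; Birgé, 2006). Suppose that every Hellinger ball of a model is covered by $e^D$ balls of half its radius, with $D\ge1$. Then some estimator with values in the model, based on $j$ i.i.d. observations, has Hellinger error $H$ satisfying $\mathbb P(jH^2>C(D+y))\le e^{-y}$ for all $y\ge0$, uniformly over the model.
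- **Gaussian channel** (Guo et al., 2005; Payaró and Palomar, 2009). Let $\xi$ be log-concave and $W=\sqrt\lambda\,\xi+N$, with $N$ an independent standard Gaussian vector. Let $\Sigma=\operatorname{Cov}(\xi\mid W)$. Then $\partial_\lambda I(\xi;W)=\frac12\mathbb E\operatorname{tr}\Sigma$ and $\partial_\lambda\mathbb E\operatorname{tr}\Sigma=-\mathbb E\operatorname{tr}\Sigma^2$.

## B Proofs of Section 3

### B.1 One Label in One Dimension

Let $a$ be centered and log-concave with standard deviation $s>0$. Let $w>0$, and let $f$ be the density of $Y=a+w\zeta$. At threshold $t$, the label $Z=\operatorname{sign}(Y-t)$ satisfies $\mathbb P(Z=1\mid a)=p_t(a):=\sigma((a-t)/w)$. Define the following functions of $t$:
$$
q=\mathbb Ep_t(a),\quad v=q(1-q),\quad \chi=\mathbb E[a\,p_t(a)]\ge0,\quad J=\frac{f\chi}v,\quad \mathcal I=\mathbb E\log^2\frac{\mathbb P(Z\mid a)}{\mathbb P(Z)} .
$$

**Lemma B.1.**

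*(a) $\int v\le\int v^{3/4}\le C(s+w)$.*

*(b) Both $\int J$ and $\int\mathcal I$ are at most $Cs^2/(s+w)$.*

*(c) Consider a sequence of pairs $(a,w)$ such that $a/s$ converges weakly to $\mathcal N(0,1)$. Let $\omega:\mathbb R\to[0,1]$ be weights with $\omega((s+w)t)\to1$ for each $t$. Then $\int\omega J=(1+o(1))\,s\,\kappa(w/s)$.*

*Proof.* (a) Chebyshev's inequality gives $v(t)\le\min\{1,C(s+w)^2/t^2\}$.

(b) We have $\chi(t)=\operatorname{Cov}(a,\mathbf 1\{Y>t\})$, and $f/v$ is the derivative of $\Lambda=\log((1-q)/q)$. By Fubini's theorem,
$$\int\chi=s^2,\qquad \int J=\mathbb E[a\,\Lambda(Y)].\tag{3}$$
The variable $\Lambda(Y)$ is standard logistic, so $\int J\le Cs$. Jensen's inequality gives $wf=\mathbb E[p_t(1-p_t)]\le v$, so also $\int J\le s^2/w$.

For $\mathcal I$, scale so that $w=1$. Suppose first that $s$ is below a small constant. From $x\log^2x\le(x-1)^2$ we get $\mathcal I\le\operatorname{Var}(p_t(a))/v$. Since $\log\sigma'$ is $1$-Lipschitz,
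$$|p_t(a)-p_t(0)|\le\sigma'(t)|a|e^{|a|},\qquad v\ge\mathbb E\sigma'(a-t)\ge c\,\sigma'(t).$$
Hence $\mathcal I\le Cs^2\sigma'(t)$, which integrates to $Cs^2$.

For larger $s$, use $p\log^2p+(1-p)\log^2(1-p)\le C(p(1-p))^{3/4}$ and Jensen's inequality. They give $\mathcal I\le Cv^{3/4}$, and (a) applies.

(c) We may assume that $w/s\to w_0\in[0,\infty]$. For Gaussian $a$, Stein's identity gives $\chi=s^2f$, so $\int J=s\kappa(w/s)$. This identity and (3) remain valid for Gaussian $a$ at $w=0$.

If $w_0<\infty$, scale so that $s=1$. The functions $f,\chi,v$ converge pointwise to those of $(N,w_0)$. The variable $a\Lambda(Y)$ converges in law and is bounded in $L^2$, so $\int J\to\kappa(w_0)$ by (3). By Scheffé's lemma, $J$ converges in $L^1$. Hence $\int\omega J\to\kappa(w_0)$.

If $w_0=\infty$, scale so that $w=1$ and $s\to0$. Taylor's formula gives $\chi/s^2\to\sigma'$ pointwise, hence in $L^1$ by (3) and Scheffé's lemma. Moreover, $f/v\le1$ and $f/v\to1$ pointwise. So $s^{-2}\int\omega J\to1$.

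Both limits apply in particular to Gaussian $a$ and $\omega\equiv1$. Taking the ratio proves (c). ∎

*Proof of Lemma 3.1.* The two limits just obtained, for Gaussian $a$, give continuity and $w\kappa(w)\to1$.

The characteristic function of $\zeta$ is $\prod_{i\ge1}(1+t^2/i^2)^{-1}$. For $w<w'$ and $b=(w/w')^2$, each ratio
$$\frac{1+w^2t^2/i^2}{1+w'^2t^2/i^2}=b+\frac{1-b}{1+w'^2t^2/i^2}$$
is a characteristic function. So $w'\zeta$ has the law of $w\zeta$ plus an independent variable, and $\Phi_{w'}$ is a mixture of translates of $\Phi_w$. The integrand defining $\kappa$ equals $\Phi'^2/\Phi+\Phi'^2/(1-\Phi)$, which is convex in $(\Phi,\Phi')$. Jensen's inequality gives $\kappa(w')\le\kappa(w)$. ∎

### B.2 Reduction to a Bayesian Problem

Put $S_i=(X_i+Y_i)/2$, so that $\hat\theta_n^{\rm SO}$ is their average $\bar S$. Define
$$
G_i=\frac{X_i-Y_i}{\sqrt2},\quad t_i=\langle G_i,S_i-\bar S\rangle,\quad \xi=\theta^\star-\bar S,\quad \tau=2n,\quad w=\frac1{\sqrt2\,\beta}.
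$$
Then $\xi\sim\mathcal N(0,I/\tau)$ is independent of $(G_i,S_i-\bar S)_{i\le n}$. With independent logistic variables $\zeta_i$, we can write
$$Z_i=\operatorname{sign}(\langle G_i,\xi\rangle-t_i+w\zeta_i).\tag{4}$$
Moreover, $\hat\theta_n^{\rm PM}=\bar S+\mathbb E[\xi\mid(G_i,t_i,Z_i)_{i\le n}]$.

Under the prior $\theta^\star\sim\mathcal N(0,b^2I)$, the information $I(\bar S;\xi)=\frac d2\log(1+1/(\tau b^2))$ tends to $0$ as $b\to\infty$. By Pinsker's inequality, $\bar S$ then acts only as independent randomization.

It therefore suffices to prove two claims about estimating $\xi$ from $(G_i,t_i,Z_i)_{i\le n}$, along every sequence $(n,\beta)$ indexed by $d\to\infty$.

- **(U)** Some estimator has mean squared error at most $(1+o(1))\rho^2$.
- **(L)** Every randomized estimator has error at least $(1-o_P(1))\rho$.

We may pass to subsequences freely.

**The share of the preferences.** Let $\vartheta\in(0,1)$ be the second term of (1), and let $\psi(r)=r^2/(\sqrt d\,(r+w))$. By Lemma 3.1,
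$$\tau\rho^2=(1-\vartheta)d,\qquad n\psi(\rho)\asymp\vartheta d.\tag{5}$$
If $\vartheta\ge\vartheta_0>0$, it follows that, with constants depending only on $\vartheta_0$,
$$\rho+w\le C/\sqrt d,\qquad \rho\ge c\,d^{3/2}/n,\qquad n\ge c\,d^2.\tag{6}$$

**Deterministic feedback.** Fix $(n,d)$ and let $w\to0$. The joint law of $\xi$ and the data converges in total variation to the law at $w=0$, and $\rho$ converges. Bounds on probabilities pass to the limit. So do bounds on the mean squared error, after projecting the estimators onto an arbitrarily large ball. Since the theorem is uniform in $\beta$, we may assume $w>0$.

**Small samples.** If $n\le\sqrt d$, then $\vartheta\to0$ by (6), and the estimator $0$ gives (U). Given its randomization and the unlabeled data, an estimator takes at most $2^n$ values. Anderson's inequality and the chi-square lower tail give
$$\mathbb P\big(\text{error}\le(1-\varepsilon)\sqrt{d/\tau}\big)\le2^ne^{-\varepsilon^2d}\to0 .$$
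This proves (L). From now on, $n>\sqrt d$.

**Decoupling the thresholds.** Let $U_i=G_i/|G_i|$, $T_i=t_i/|G_i|$ and $\Gamma=(\langle U_i,U_l\rangle/n)_{i,l}$. Given the $G_i$, the vector $T$ has law $\mathcal N(0,(I-\Gamma)/2)$. The *decoupled model* replaces this law by $\mathcal N(0,I/2)$. In that model the pairs $(G_i,t_i)$ are i.i.d. and independent of $\xi$, and $t$ has conditional density
$$\varphi_G(t)=\frac{e^{-t^2/|G|^2}}{\sqrt\pi\,|G|}.$$

**Lemma B.2.** *For $d\ge4$, the event $\mathcal E=\{\|\Gamma\|_{\rm op}\le1/2\}$ has probability at least $1-16/n$. On $\mathcal E$, the density of the original model with respect to the decoupled model is at most $2$. The total variation distance between the two models tends to $0$ as $n,d\to\infty$.*

*Proof.* The matrices $\Gamma$ and $\frac1n\sum_i U_iU_i^\top$ have the same nonzero eigenvalues. Also $\mathbb E\|\frac1n\sum_i U_iU_i^\top-I/d\|_F^2\le1/n$. Markov's inequality gives the first claim.

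We have $\operatorname{tr}\Gamma=1$, and $1-x\ge4^{-x}$ on $[0,1/2]$. On $\mathcal E$, the density is therefore at most $\det(I-\Gamma)^{-1/2}\le2$.

On $\mathcal E$, the conditional KL divergence is at most $\|\Gamma\|_F^2/2$. Since $\mathbb E\|\Gamma\|_F^2\le1/n+1/d$, Pinsker's inequality gives the last claim. ∎

Suppose that (U) and (L) hold in the decoupled model. Then (L) transfers by Lemma B.2. The error $r$ of the decoupled posterior mean satisfies both claims, so $r^2/\rho^2\to1$ in $L^1$.

In the original model, use that estimator on $\mathcal E$ and use $0$ otherwise. Its mean squared error is at most
$$\rho^2+2\,\mathbb E_{\rm dec}|r^2-\rho^2|+8d/n^2=(1+o(1))\rho^2,$$
because $\rho^2\ge c\min\{d/n,d^3/n^2\}$. It remains to prove (U) and (L) in the decoupled model.

### B.3 Size and Shape of the Posterior

We keep $\tau=2n$ and $\rho$ fixed, and let the number $j$ of labels vary. We also allow an additional observation $W=\sqrt\lambda\,\xi+N$, with $\lambda\ge0$ and $N\sim\mathcal N(0,I_d)$.

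The posterior $\mu$ of $\xi$ is log-concave. Write $\hat\xi$ for its mean and $\Sigma$ for its covariance, and set
$$R^2=\operatorname{tr}\Sigma,\qquad m(j,\lambda)=\mathbb ER^2 .$$
The function $m$ is nonincreasing in both arguments. For a fresh $G\sim\mathcal N(0,I_d)$, put $b_G=\langle G,\hat\xi\rangle$ and $s_G^2=G^\top\Sigma G$. Throughout, $d$ is large.

**Lemma B.3.** *There is a universal constant $C_0$ such that $\|R\|_{L^d}\le C_0\rho$ for all $j\ge n/2$ and $\lambda\ge0$.*

*Proof.* If $\vartheta\le1/2$, Brascamp–Lieb gives $R^2\le d/\tau\le2\rho^2$. Now let $\vartheta>1/2$, so that (6) holds.

We claim that, for $x,x'$ in the unit ball, the corresponding laws of $(G,t,Z)$ satisfy $H^2\asymp\psi(|x-x'|)$. The Hellinger distance between two Bernoulli laws is comparable to the difference of the values of $\arcsin\sqrt p$. Moreover, $(\arcsin\sqrt\sigma)'(y)\asymp e^{-|y|/2}$. With $a=\langle G,x\rangle$ and $a'=\langle G,x'\rangle$, this gives
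$$H^2\asymp\mathbb E\int\varphi_G(t)\Big(\int_{(a-t)/w}^{(a'-t)/w}e^{-|y|/2}dy\Big)^2dt .$$
Let $\Delta=|a-a'|$. Without the weight $\varphi_G$, the integral over $t$ is comparable to $\Delta^2/(\Delta+w)$. This remains true if $t$ is restricted to lie within $w$ of the segment between $a$ and $a'$.

The upper bound in the claim follows from $\varphi_G\le1/|G|$. For the lower bound, restrict to the event where $\Delta\ge|x-x'|$, $|a|,|a'|\le10$ and $|G|\asymp\sqrt d$. This event has probability at least $c$.

Since $\psi(r)/r$ is increasing, the Le Cam–Birgé condition holds on the unit ball with $D=Cd$. By (5), given $|\xi|\le1$, the resulting estimator has error at most $C\rho(1+y/d)$ with probability at least $1-e^{-y}$. When $|\xi|>1$, its error is at most $2|\xi|^2$, whose $L^d$ norm is at most $Cd/n\le C\rho$.

Finally, $R^2$ is at most the conditional mean squared error of any estimator. Jensen's inequality finishes the proof. ∎

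**Lemma B.4.** *For all $j\ge n/2$ and $\lambda\ge0$,*
$$\mathbb E\operatorname{tr}\Sigma^2\le\frac{C\rho^2}d\Big(\rho^2+n\big(m(j,\lambda)-m(j+1,\lambda)\big)\Big).$$

*Proof.* If $\vartheta\le1/2$, then $\operatorname{tr}\Sigma^2\le d/\tau^2\le4\rho^4/d$. Now let $\vartheta>1/2$.

By Lemma B.3 and (6), the event $\{R\le2C_0\rho,\ |\hat\xi|\le1\}$ fails with probability at most $2^{-d}+\mathbb E|\xi|^4\le C/d^2$. Since $\operatorname{tr}\Sigma^2\le R^4$, Cauchy–Schwarz shows that its complement contributes at most $C\rho^4/d$. Fix data in this event.

Let $(G,t,Z)$ be the next observation, and let $D$ be the change it causes in the posterior mean. The unconditional mean of $|D|^2$ is $m(j,\lambda)-m(j+1,\lambda)$. Set
$$B=\mathbf 1\{Z=1\}-\mathbb P(Z=1\mid\text{data},G,t),\qquad \Psi(a)=\mathbb P(t-w\zeta<a\mid G).$$
Conditionally on the data and $G$, and using Lemma B.1(a),
$$\mathbb E[DB]=\operatorname{Cov}_{x\sim\mu}\big(x,\Psi(\langle G,x\rangle)\big),\qquad \mathbb EB^2\le C(s_G+w)/|G|.$$

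By the Paley–Zygmund and Markov inequalities, with probability at least $c$ over $G$,
$$|\Sigma G|\ge\|\Sigma\|_F/2,\qquad s_G\le10R,\qquad |b_G|\le10,\qquad |G|\asymp\sqrt d .$$
For such $G$, we have $\Psi'(b_G)\ge c/\sqrt d$ and $|\Psi''|\le C/d$. Expanding $\Psi$ at $b_G$ and using the fourth-moment bound for log-concave variables, we get
$$|\mathbb E[DB]|\ge c\|\Sigma\|_F/\sqrt d-CR^3/d\ge c'\|\Sigma\|_F/\sqrt d .$$
The last step holds because $R^2\le\sqrt d\,\|\Sigma\|_F$ and $R\le2C_0\rho\to0$.

Apply Cauchy–Schwarz, average over $G$ and use (5). This gives
$$\mathbb E[|D|^2\mid\text{data}]\ge\frac{c\operatorname{tr}\Sigma^2}{\sqrt d\,(\rho+w)}\ge\frac{c\,d}{n\rho^2}\operatorname{tr}\Sigma^2 .$$
Taking expectations proves the lemma. ∎

### B.4 Concentration of the Error

Let $L_{j,\lambda}$ be minus the logarithm of the posterior density at the true $\xi$.

**Lemma B.5.** *For $n/2+1\le j\le2n$ and $\lambda\ge0$, we have $\operatorname{Var}L_{j,\lambda}\le Cd$.*

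*Proof.* Write
$$
L=\log\int e^{-\tau\langle\xi,h\rangle+\sqrt\lambda\langle N,h\rangle-(\tau+\lambda)|h|^2/2}\prod_{i\le j}\frac{\mathbb P(Z_i\mid\xi+h,G_i,t_i)}{\mathbb P(Z_i\mid\xi,G_i,t_i)}\,dh .
$$
The $i$-th ratio depends only on $h$ and $O_i=(G_i,\,t_i-\langle G_i,\xi\rangle,\,Z_i)$. Viewing $L$ as a function of $(\xi,N,O_1,\dots,O_j)$,
$$\nabla_NL=\sqrt\lambda\,(\hat\xi-\xi),\qquad \nabla_\xi L=-\tau(\hat\xi-\xi).$$
The bounds below apply unchanged to truncations of $L$. By Fatou's lemma, we may therefore argue as if $L$ were bounded.

Deleting observation $i$ changes $L$ by the logarithm of the ratio between the true and the predictive probability of $Z_i$. Apply Lemma B.1(b) to the posterior without that observation, and then Lemma B.3. The second moment of the change is at most
$$C\,\mathbb E\frac{\min\{s_G,s_G^2/w\}}{|G|}\le\frac C{\sqrt d}\min\{\mathbb ER,\ \mathbb ER^2/w\}\le C\psi(\rho).$$
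Given $\xi$, the variables $N,O_1,\dots,O_j$ are independent. Also $m(j,\lambda)\le d/(\tau+\lambda)$. The Efron–Stein and Gaussian Poincaré inequalities, together with (5), give
$$\mathbb E\operatorname{Var}(L\mid\xi)\le\lambda\,m(j,\lambda)+Cj\psi(\rho)\le Cd .$$

As a family indexed by $\xi$, the law of $O_i$ has Fisher information $\mathbb E[2GG^\top/|G|^2]=(2/d)I$. Differentiating under the expectation gives
$$\big|\nabla_\xi\mathbb E[L\mid\xi]\big|\le\tau\,\mathbb E\big[|\hat\xi-\xi|\,\big|\,\xi\big]+\sqrt{(2j/d)\operatorname{Var}(L\mid\xi)} .$$
The Poincaré inequality for $\xi$ now yields $\operatorname{Var}\mathbb E[L\mid\xi]\le2\tau\,m(j,\lambda)+Cj/\tau\le Cd$. ∎

**Choosing the number of labels.** We average over the number of observations, in the spirit of Montanari (2008). Put $\lambda_*=d^{3/4}/\rho^2$. Let $j$ range over the integers in one of the two windows
$$[(1-d^{-1/8})n,\ n]\qquad\text{or}\qquad[n,\ (1+d^{-1/8})n].$$
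The increments in Lemma B.4 telescope. For every $\lambda$, the average of $\mathbb E\operatorname{tr}\Sigma^2$ over the window is therefore at most $C\rho^4d^{-7/8}$.

Since $\partial_\lambda m=-\mathbb E\operatorname{tr}\Sigma^2$, the average of $m(j,0)-m(j,\lambda_*)$ is at most $C\rho^2d^{-1/8}$. The average of $m(j,0)-m(j+1,0)$ is at most $C\rho^2d^{1/8}/n$.

All three quantities are nonnegative. So each window contains a $j$ such that, with $m=m(j,0)$,
$$
m-m(j,\lambda_*)=o(\rho^2),\qquad m-m(j+1,0)=o(\rho^2),\qquad \mathbb E\operatorname{tr}\Sigma^2\big|_{\lambda=0}=o(\rho^4).\tag{7}
$$
Fix such a $j$.

**Lemma B.6.** *Every randomized estimator $\tilde\xi$ based on $j$ labels, without $W$, satisfies $|\tilde\xi-\xi|^2\ge m-o_P(\rho^2)$. The posterior mean satisfies $\mathbb E\big||\hat\xi-\xi|^2-m\big|=o(\rho^2)$.*

*Proof.* We use the no-hypercompression argument of Barron (1985). Take $\lambda=\lambda_*$. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and let $p$ be the conditional density of $W$ given the $j$ observations. By Bayes' rule,
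$$L_{j,0}-L_{j,\lambda}=\log\big(\phi(N)/p(W)\big).$$
This variable has mean $\frac12\int_0^\lambda m(j,u)\,du\ge\frac\lambda2m(j,\lambda)$. By Lemma B.5, its variance is at most $Cd$.

The ratio $\phi(W-\sqrt\lambda\,\tilde\xi)/p(W)$ has mean $1$. So it is at most $e^{\sqrt d}$ with probability tending to $1$. With $r=|\tilde\xi-\xi|$, these facts give
$$
\frac\lambda2r^2+\sqrt\lambda\,\langle N,\xi-\tilde\xi\rangle=\log\frac{\phi(N)}{\phi(W-\sqrt\lambda\,\tilde\xi)}\ge\frac\lambda2m(j,\lambda)-O_P(\sqrt d).
$$
The vector $N$ is independent of $\xi-\tilde\xi$. On $\{r^2\le m\}$, the inner-product term is therefore $O_P(\sqrt d)$. Since $\sqrt d/\lambda=d^{-1/4}\rho^2$, the first claim follows from (7).

For the posterior mean, $\mathbb Er^2=m\le C\rho^2$. Hence $\mathbb E|r^2-m|=2\,\mathbb E(m-r^2)_+=o(\rho^2)$. ∎

### B.5 Proof of Theorem 3.2

Take $\lambda=0$ and $j$ as in (7). Along a subsequence, $\vartheta$ converges and $\sqrt m/\rho\to\gamma\in[0,C_0]$. We show that $\gamma=1$.

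**An exact identity.** Consider the posterior with $j+1$ labels, and put $a_i=\langle G_i,x\rangle$. Integration by parts gives
$$d=\tau\operatorname{tr}\operatorname{Cov}(x)-\sum_{i\le j+1}\operatorname{Cov}\big(a_i,\ \partial_a\log\mathbb P(Z_i\mid a_i,t_i)\big).$$
All terms of the sum have the same expectation.

For the last term, condition on the first $j$ observations and on $(G,t)$. Let $\mu$ be the posterior with $j$ labels, and let $a_\pm$ be the mean of $a$ after also seeing $Z=\pm1$. Averaged over $Z$, the negative of the covariance is
$$
-\sum_{z=\pm1}\mathbb E_\mu\big[(a-a_z)\,\partial_a\mathbb P(z\mid a,t)\big]=(a_+-a_-)\,\mathbb E_\mu\,\partial_a\mathbb P(1\mid a,t)=J(t-b_G).
$$
Here $J$ is the function of Appendix B.1 for the variable $\langle G,x-\hat\xi\rangle$ with $x\sim\mu$, and we used $a_+-a_-=\chi/v$. Therefore
$$
1=\frac{\tau\,m(j+1,0)}d+\frac{j+1}d\,\mathbb E\Big[\frac1{\sqrt\pi\,|G|}\int\omega J\Big],\qquad \omega(t)=e^{-(t+b_G)^2/|G|^2}.\tag{8}
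$$

By (5) and (7), the first term is $(1-\vartheta)\gamma^2+o(1)$. By Lemma B.1(b), the second is at most $C\vartheta(\gamma+\gamma^2)+o(1)$. This rules out $\gamma=0$. It also proves $\gamma=1$ when $\vartheta\to0$. We may thus assume that $\gamma>0$ and that (6) holds.

**Gaussian marginals.** We follow Diaconis and Freedman (1984). Let $y,y'$ be independent draws from $\mu$, centered at $\hat\xi$. Each has the same unconditional law as $\xi-\hat\xi$, and $\mathbb E\langle y,y'\rangle^2=\mathbb E\operatorname{tr}\Sigma^2$. By Lemma B.6 and (7), in probability,
$$|y|/\rho\to\gamma,\qquad |y'|/\rho\to\gamma,\qquad \langle y,y'\rangle/\rho^2\to0 .$$
So $(\langle G,y\rangle,\langle G,y'\rangle)/(\gamma\rho)$ converges in law to $\mathcal N(0,I_2)$.

Consider the characteristic function of $\langle G,y\rangle/(\gamma\rho)$ given $(\mu,G)$. At each point, its mean tends to the Gaussian value and its variance tends to zero. The conditional law therefore converges weakly to $\mathcal N(0,1)$ in probability.

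Given $\mu$, the variable $s_G^2$ has mean $R^2$ and variance $2\operatorname{tr}\Sigma^2$. Lemma B.6 gives $\mathbb E|R^2-m|=o(\rho^2)$. Hence $s_G/\rho\to\gamma$ in probability.

**Passing to the limit.** By (6), $b_G$ and $s_G+w$ tend to zero in probability, while $|G|/\sqrt d\to1$. Lemmas B.1(c) and 3.1 give
$$\int\omega J=(1+o_P(1))\,\gamma\rho\,\kappa\big(w/(\gamma\rho)\big).$$
By Lemma B.1(b),
$$\frac{\sqrt d}{|G|}\cdot\frac{\int\omega J}{\rho\,\kappa(w/\rho)}\le C\frac{\sqrt d}{|G|}\Big(\frac{s_G}\rho+\frac{s_G^2}{\rho^2}\Big).$$
The right-hand side is bounded in $L^2$ by Lemma B.3. We may therefore take expectations, and (8) becomes
$$
1=(1-\vartheta)\gamma^2+\vartheta\,\gamma\,\frac{\kappa(w/(\gamma\rho))}{\kappa(w/\rho)}+o(1).
$$
Since $\kappa$ is nonincreasing, the main term on the right is at least $\gamma$ if $\gamma>1$, and at most $\gamma$ if $\gamma<1$. Hence $\gamma=1$.

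Taking $j$ in the left window gives $m(n,0)\le m(j,0)=(1+o(1))\rho^2$, which is (U). For $j$ in the right window, an estimator based on $n$ labels is also based on $j$ labels, so Lemma B.6 gives (L). By Appendix B.2, Theorem 3.2 follows. ∎

### B.6 Proof of Theorem 3.3

Take $w=0$. Let $\mathcal K_j$ be the polyhedron of points consistent with the first $j$ labels in (4). Let $x_j$ be its point of least norm, and put $r_j=|x_j-\xi|$. Then $\hat\theta_n^{\rm DP}=\bar S+x_n$. Since $\mathcal K_j$ is convex and contains $\xi$, both $|x_j|$ and $r_j$ are at most $|\xi|$.

**Moments.** Work in the decoupled model. A fresh hyperplane $\{x:\langle U,x\rangle=T\}$ separates two points $x,x'$ of norm at most $b$ with probability in
$$
[e^{-b^2},1]\cdot\frac{|x-x'|}{A_d},\qquad A_d=\frac{\sqrt\pi}{\mathbb E|\langle U,e_1\rangle|}=(1+o(1))\,\pi\sqrt{d/2}.\tag{9}
$$
Given $\xi$, the constraints are i.i.d. half-spaces containing $\xi$. For $|\xi|\le1$, Appendix C and (9) give
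$$\mathbb P(r_j>2\varepsilon\mid\xi)\le20^de^{-cj\varepsilon/\sqrt d}.$$
This holds for all $\varepsilon$, since the event is empty when $\varepsilon>1/2$. For $|\xi|>1$, use $r_j\le|\xi|^2$. Thus $\|r_j\|_{L^2}\le Cd^{3/2}/n$ for $j\in\{n,n+1\}$.

By Lemma B.2 and Cauchy–Schwarz, the values of $\mathbb E[r_n\mathbf 1_{\mathcal E}]$ in the two models differ by $o(d^{3/2}/n)$. In either model, the complement of $\mathcal E$ contributes at most $16\,\mathbb E|\xi|/n$. So it suffices to treat the decoupled model.

**Active constraints.** Let $M$ be the number of constraints active at $x_{n+1}$. Almost surely, any $d$ or fewer normals are linearly independent, and the least-norm point of their flat lies on no other hyperplane. The second property holds because the $T_i$ are independent and continuous.

Hence $M\le d$, and the multipliers of the active constraints are unique and nonzero. A constraint is therefore active exactly when the optimum computed without it violates it. By exchangeability, as in the sampling lemma of Gärtner and Welzl (2001), and by (9),
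$$
\mathbb EM=\frac{n+1}{A_d}\Big(\mathbb Er_n+O\big(\mathbb E[|\xi|^2r_n]\big)\Big)=\frac{n+1}{A_d}\Big(\mathbb Er_n+o\big(d^{3/2}/n\big)\Big).\tag{10}
$$

**The optimum is nearly a vertex.** Replace $(\xi,T_i)$ by $(\xi-z,\,T_i-\langle U_i,z\rangle)$. The labels are unchanged, and $x_{n+1}-\xi$ becomes $\Pi(z)-\xi$, where $\Pi$ is the projection onto $\mathcal K_{n+1}$.

The map $\Pi$ is $1$-Lipschitz. Near $z=0$, it is the projection onto the flat of the active constraints, so its divergence is $d-M$. Gaussian integration by parts in $(\xi,T)$ gives
$$
\mathbb E(d-M)=-\mathbb E\Big\langle x_{n+1}-\xi,\ 2n\xi+2\sum_{i\le n+1}T_iU_i\Big\rangle\le C\,\frac{d^{3/2}}n\sqrt{nd}=o(d).
$$
With (10), this yields $\mathbb Er_n=(1+o(1))A_d\,d/n$. The ratio to the minimax risk follows from Theorem 3.2. ∎

## C Proofs of Section 4

*Proof of Theorem 4.2.* If $n<2k$, the bound exceeds $1$. So let $n\ge2k$.

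The sets $H_i=\{h:\ell_i^2+\ell_i\langle h,g_i\rangle\ge0\}$ are i.i.d., closed and convex, and they contain $0$. By Assumption 4.1, $\mathcal C_n-\theta^\star\subseteq\bigcap_iH_i$. By convexity, any fixed $h$ with $\|h\|\ge\varepsilon$ lies outside $H_i$ with probability at least $F(\varepsilon)$.

Take a $1/2$-net of the dual unit sphere with at most $5^k$ points. If $\|h\|>2\varepsilon$, some net point $u$ satisfies $\langle u,h\rangle\ge\varepsilon$. Fix a net point $u$. For $I\subseteq[n]$, let $h_I$ be the point of least Euclidean norm in
$$\{h:\langle u,h\rangle\ge\varepsilon\}\cap\bigcap_{i\in I}H_i ,$$
whenever this set is nonempty. Note that $\|h_I\|\ge\varepsilon$.

Suppose that $h_{[n]}$ exists. The convex set $\{h:\langle u,h\rangle\ge\varepsilon,\ |h|<|h_{[n]}|\}$ and the $H_i$ have no common point. By Helly's theorem, some $k+1$ of these sets have none. The first set must be among them, since every $H_i$ contains $0$. So there is $I$ with $|I|\le k$ such that $h_{I'}=h_{[n]}$ for every $I'\supseteq I$.

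Split $[n]$ in advance into $2k$ blocks, each of size at least $n/(4k)$. Some union $I'$ of $k$ blocks contains $I$. Then $h_{I'}$ satisfies all the constraints outside $I'$, and there are at least $n/4$ of them.

For fixed $I'$, these constraints are independent of $h_{I'}$. The probability that $h_{I'}$ exists and satisfies them is thus at most $e^{-nF(\varepsilon)/4}$. A union bound over the $5^k$ net points and the $\binom{2k}k\le4^k$ unions proves the first claim. The second follows from $\log20<3$. ∎

## D Proofs of Section 5

*Proof of Theorem 5.2.* Let $\varepsilon$ be the minimum in the statement. Let $\nu$ be uniform on $\{\|h\|\le\varepsilon\}$, and take $\theta^\star=\theta_0+h$ with $h\sim\nu$. Write $\ell_{\theta_0+h}=\ell_0+\langle g,h\rangle$, and define
$$Q(z\mid x,y)=\nu\big(\operatorname{sign}\ell_{\theta_0+h}(x,y)=z\big),\qquad \Lambda=-\log Q(Z\mid X,Y).$$
Comparing the law of each observation with $p_{\theta_0}^{\otimes2}Q$ gives
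$$I(\theta^\star;\text{data})\le n\,(K\varepsilon^2+\mathbb E\Lambda).$$

Apply the Donsker–Varadhan inequality to the law of $(h,X,Y)$, with reference measure $\nu\otimes p_{\theta_0}^{\otimes2}$. It gives
$$
\tfrac12\mathbb E\Lambda\le K\varepsilon^2+\log\mathbb E_{\theta_0}\sum_z\sqrt{Q(z\mid X,Y)} .
$$
If $g=0$, the sum equals $1$. Otherwise, the function $q(t)=\nu(\langle g,h\rangle>t)$ is log-concave with $q(0)=1/2$. Hence $\sqrt{q(t)}\le\sqrt2\,q(t/2)$. By the symmetry of $\nu$,
$$
\sum_z\sqrt{Q(z\mid X,Y)}\le1+\sqrt{q(|\ell_0|)}\le1+\sqrt2\ \nu\big(\operatorname{sign}\ell_{\theta_0+2h}\ne\operatorname{sign}\ell_0\big).
$$
Since $2\varepsilon\le r$, Assumption 5.1 bounds the expectation of the right-hand side by $1+2\sqrt2\,\varepsilon/\alpha$. Therefore
$$I(\theta^\star;\text{data})\le n\,(3K\varepsilon^2+6\varepsilon/\alpha)\le k/2 .$$

Every ball of radius $\varepsilon/8$ has prior mass at most $8^{-k}$. The volume form of Fano's inequality (Duchi and Wainwright, 2013) gives
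$$\mathbb P\big(\|\hat\theta-\theta^\star\|\le\varepsilon/8\big)\le\frac{I(\theta^\star;\text{data})+\log2}{k\log8}<\frac35 .$$
The Bayes risk is thus at least $\varepsilon/20$. ∎
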